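\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{procedure}{Procedure}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Perp}{\perp\!\!\!\perp}
\allowdisplaybreaks
\title{Two-stage testing of multiple mediators\\ in case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two-stage procedures for finding mediators, such as ScreenMin and AdaFilter, assume that the two $p$-values of each candidate are independent. We ask whether this assumption survives case-control sampling, in a model with normal mediators and a logistic outcome. The usual weighted linear and logistic statistics are asymptotically correlated if the exposure is associated with a sufficiently rare disease. Whenever they are correlated, the large-sample familywise error rate (FWER) of ScreenMin with the adaptive threshold tends to one with the number of candidates, even if these are independent noise. Other weights do not help: we determine exactly how much efficiency two regular tests must lose in order to be independent. We then give a procedure with finite sample FWER control for arbitrary unknown covariance of the mediators. It needs a confidence interval for one population slope. For bounded effects and a root-$n$ interval, it attains the minimax sample size for discovering a mediator, including the leading constant.
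\end{abstract}

\section{Introduction}
Molecular studies often look for variables that carry the effect of an exposure $X$ to a disease $Y$. With candidates $M_1,\ldots,M_m$, this leads to union hypotheses $H_i=H_{i1}\cup H_{i2}$, where $H_{i1}$ states that $M_i$ is unrelated to $X$, and $H_{i2}$ that it is unrelated to $Y$ given $X$. Let $p_{i1}$ and $p_{i2}$ be the component $p$-values, with minimum $\underline p_i$ and maximum $\overline p_i$. A Bonferroni correction of the maxima controls the familywise error rate (FWER), but wastes power when most candidates are related to neither variable. Screening reduces the waste.

\begin{procedure}[ScreenMin, \citealp{global}]
Given a threshold $c$, put $S(c)=\{i:\underline p_i\le c\}$. Reject $H_i$ if $i\in S(c)$ and $\overline p_i\le\alpha/|S(c)|$.
\end{procedure}

The default threshold is $c=\alpha/m$. \citet{source} study the choice of $c$ and recommend the adaptive threshold of \citet{wang}, known as AdaFilter, which rejects $H_i$ when $\overline p_i\le\gamma$, where
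$$
\gamma=\max\bigl\{c\in\{\alpha/m,\ldots,\alpha/2,\alpha\}: c\,|S(c)|\le\alpha\bigr\}.
$$
Their analysis takes $p_{i1}$ and $p_{i2}$ to be independent, on the grounds that the mediator and outcome models are correctly specified. The usual argument for this is that the likelihood factorizes into a part for $M_i$ given $X$ and a part for $Y$ given $(X,M_i)$. Their application, however, is a case-control study, in which the mediator model is weighted to undo the oversampling of cases. The likelihood of such a sample does not factorize in this way. Weighting makes $p_{i1}$ asymptotically valid, but does it also make the two $p$-values independent? And if not, can one still gain from screening?

In this work we answer both questions for normal mediators and a logistic outcome. We compute the correlation that remains after weighting, and show that any non-zero value drives the large-sample FWER of the adaptive threshold to one as $m$ grows (Section~\ref{s:fail}). We then find the exact cost of restoring independence. For a binary exposure, and outside exceptional designs, no regular test of $H_{i1}$ with non-trivial local power is independent of the logistic test (Section~\ref{s:cost}). We therefore keep the correlated tests and change the screening. The resulting procedure controls the FWER in finite samples, whatever the covariance of the mediators (Section~\ref{s:proc}). For bounded effects its sample size is minimax to first order, and can be several times smaller than that of any valid rule based only on its two columns of $p$-values (Section~\ref{s:opt}).

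Independence within pairs, exact or asymptotic, is also assumed by the recent procedures of \citet{tran}, \citet{xu} and \citet{liu}. Weighting in case-control mediation is described by \citet{vv} and used with multiple mediators by \citet{boca}. \citet{satten} and \citet{doretti} develop likelihood-based estimation for this design, but we have not seen its consequences for screening examined. Correlated component statistics are familiar in pleiotropy, where they arise from overlapping samples \citep{ray}. The procedures closest to ours are those of \citet{bh} and \citet{sampson}, which use each of two independent columns of $p$-values to select the tests in the other. We combine that idea with screening by a nested regression \citep{dai}, weights that decrease with rank \citep{ionita}, weights built from sufficient statistics \citep{westfall}, and maximization over a confidence set \citep{berger}.

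\section{Notation and setup}
In the population, $X$ is bounded and non-degenerate, $Y$ is binary with prevalence $K$, and $\mathrm{logit}\Pr(Y=1\mid X)=\tau_0+\tau X$. We observe $n$ independent subjects, of whom $\lfloor sn\rfloor$ are drawn from the cases and the rest from the controls, with $s\in(0,1)$.

A subscript $t$ refers to the mixture of cases and controls in proportions $t$ and $1-t$. Thus $\E_K$ is a population expectation and $\E_s$ is the limit of a sample average. Put
$$
q_t(x)=\Pr\nolimits_t(Y=1\mid X=x),\qquad \kappa_t=\frac{\Cov_t(X,Y)}{\Var_t(X)},\qquad \kappa=\kappa_K,\qquad D=Y-\kappa X.
$$
Each $q_t$ is a logistic function with slope $\tau$. The mediators follow
\begin{equation}\label{model}
M_i=\xi_i+a_iX+b_iD+\sigma_i\varepsilon_i,\qquad i=1,\ldots,m,
\end{equation}
where $\sigma_i>0$ and $(\varepsilon_1,\ldots,\varepsilon_m)\sim\mathsf N(0,\Sigma)$ is independent of $(X,Y)$, with $\Sigma$ a correlation matrix. This is the normal linear regression of the mediators on $(X,Y)$, parametrized in the spirit of \citet{tchetgen}. It holds both in the population and in the sample.

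Since $\Cov_K(X,D)=0$, the coefficient $a_i$ is the population slope of $M_i$ on $X$, which is what the weighted regression estimates. By Bayes' rule, $Y$ given $(X,M_i)$ follows a linear logistic model in which $M_i$ has coefficient $b_i/\sigma_i^2$. We therefore test
$$
H_{i1}:a_i=0,\qquad H_{i2}:b_i=0.
$$
The first is implied by $M_i\Perp X$, and the second is equivalent to $M_i\Perp Y\mid X$. We call candidate $i$ a $(0,0)$ pair if both hold. All $p$-values are two-sided, $\alpha\in(0,1)$ is fixed, and $V$ is the number of true union hypotheses rejected.

\section{FWER under case-control sampling}\label{s:fail}
We first examine the usual analysis. Let $T_{i1}$ be the Wald statistic, with sandwich standard error, from the regression of $M_i$ on $X$ with weights $W=K/s$ for cases and $W=(1-K)/(1-s)$ for controls. Let $T_{i2}$ be the Wald statistic of $M_i$ in the logistic regression of $Y$ on $(X,M_i)$. In this section all $b_i$ are zero. Every $H_i$ is then true, and both fitted models are exactly correct in the population.

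\begin{lemma}\label{l:rho}
Fix $m$, and let $\Sigma=I$, $b_i=0$ and $a_i=h_i\sigma_i/\sqrt n$. As $n\to\infty$, the pairs $(T_{i1},T_{i2})$ converge jointly to independent normal pairs with means $(\mu_i,0)$, unit variances and correlation
\begin{equation}\label{rho}
\rho=-\frac{\Cov_K\{X,\;q_s(X)-q_K(X)\}}{\sqrt{\omega_1\omega_2}}\in(-1,1),
\end{equation}
where $\omega_1=\E_s\{W^2(X-\E_KX)^2\}$, $\omega_2=\E_s[q_s(X)\{1-q_s(X)\}]$ and $\mu_i=h_i\Var_K(X)/\sqrt{\omega_1}$. If $\tau\ne0$, $s>K$ and $q_s+q_K<1$ on the support of $X$, then $\rho\tau<0$.
\end{lemma}

Section~\ref{a:rho} contains the proof. With $s$ and the exposure distributions of cases and controls fixed, the last two conditions hold for all sufficiently small $K$. The correlation is then non-zero precisely when there is an association to be explained. It is present even for candidates that are pure noise, and it does not fade as $n$ grows.

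\begin{proposition}\label{p:fail}
In Lemma~\ref{l:rho}, suppose that $r=|\rho|>0$. Fix $\mu\neq0$ and $\pi_1\in[0,1]$, and let $\mu_i=\mu$ for $i\le\pi_1m$ and $\mu_i=0$ otherwise. Let first $n\to\infty$ and then $m\to\infty$.
\begin{enumerate}
\item[(i)] With the adaptive threshold, $V=m^{r/(1+r)+o_p(1)}$, so the FWER tends to one. With probability tending to one, $\rho\,T_{i1}T_{i2}>0$ for every rejected $H_i$.
\item[(ii)] With $c=m^{-\lambda}$, the FWER tends to zero if $0<\lambda<(1-r)/2$, and to one if $(1-r)/2<\lambda<1$.
\item[(iii)] With the default threshold, the FWER tends to one if $\pi_1>0$.
\end{enumerate}
\end{proposition}

This is proved in Section~\ref{a:fail}. The loss of control in (i) passes to every procedure that rejects at least what AdaFilter rejects, including the sequential and \v Sid\'ak versions in \citet{tran}. When $\rho\tau<0$, the false discoveries have a recognizable form: their estimated indirect effects oppose the total effect.

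\paragraph{Example 1.} Let $X$ be binary, with 20\% of controls and 80\% of cases exposed, and let $s=1/2$. In the rare disease limit $K\to0$ we have $\omega_1=0.32$ and $\omega_2=0.16$, and the covariance in \eqref{rho} is $0.096$. Hence $\rho\approx-0.42$. For a rough idea of the effect at finite $m$, take $\alpha=0.05$ and $m=450{,}000$ noise variables, so that $\gamma\approx\{\alpha/(2m)\}^{1/2}\approx2.4\times10^{-4}$. At this threshold the bivariate normal distribution gives about $1.4$ expected false rejections, against $0.025$ when $\rho=0$. A Poisson approximation puts the FWER near three quarters. \qed

\section{Cost of independent $p$-values}\label{s:cost}
One might hope to remove the correlation by better weights or another estimator. As a benchmark, consider the $t$ statistics of $a_i$ and $b_i$ from the unweighted least squares fit of \eqref{model}, with $\kappa$ known. For a $(0,0)$ pair their limiting correlation is
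$$
\rho_*=-\mathrm{Corr}_s(X,D)\in(-1,1).
$$
Let $v_1$ and $v_0$ be the variances of $X$ among cases and controls.

\begin{lemma}\label{l:design}
We have $\rho_*=0$ if and only if $\tau=0$, or $s=K$, or $sKv_1=(1-s)(1-K)v_0$. If $\tau\neq0$, $s>K$ and $sKv_1<(1-s)(1-K)v_0$, then $\rho_*\tau<0$.
\end{lemma}

Thus for $\tau\neq0$ at most two case fractions give asymptotically independent statistics. One is the prevalence. For a rare disease, the other is close to one.

Now fix a candidate with $\sigma_i=1$ and drop its index. At $(\xi,a,b)=0$ the score is $U=n^{-1/2}\sum(1,X,D)^\top\varepsilon$, with the sum taken over subjects. Call a pair of statistics $(T_1,T_2)$ \emph{regular} if $(T_1,T_2,U)$ has a joint normal limit at this point, and if $T_j\to\mathsf N(0,1)$ along every sequence $(\xi,a,b)=h/\sqrt n$ that satisfies the $j$th component hypothesis. This covers asymptotically linear statistics with the correct local null distribution. Let $e_j$ be the Pitman efficiency of $T_j$ relative to the $j$th $t$ statistic, that is, the squared ratio of their limiting means under local alternatives.

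\begin{proposition}\label{p:cost}
There is a regular pair, possibly randomized, with efficiencies $(e_1,e_2)\in[0,1]^2$ and asymptotically independent $p$-values if and only if
\begin{equation}\label{trade}
\rho_*^2\,e_1e_2\le(1-e_1)(1-e_2).
\end{equation}
In particular, independence forces $\min(e_1,e_2)\le1/(1+|\rho_*|)$. If $X$ is binary, $\rho_*\ne0$ and $T_2$ is the logistic Wald statistic, it forces $e_1=0$.
\end{proposition}

Both results are proved in Section~\ref{a:cost}. In Example~1, $\rho_*=-0.6$. Independence there costs one of the tests at least $3/8$ of its efficiency, and if the logistic test is kept, it costs the other test all of its local power.

\section{Finite sample FWER control}\label{s:proc}
Screening does not need the two tests to be independent of each other. It needs each test to be independent, under its null hypothesis, of the statistic used to screen for it. In \eqref{model} such statistics are available. We test each regressor adjusted for the other, and screen on the unadjusted correlation with the other.

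The slope $\kappa$ is usually unknown, but it is a single number shared by all candidates. Let $C$ be a non-empty interval computed from the observed exposures and outcomes. Define the weights
$$
w(\ell)=\frac1{1+\log\ell}-\frac1{1+\log(\ell+1)},\qquad\ell=1,2,\ldots,
$$
which decrease and sum to one. The rank of an entry in a list is the number of entries at least as large.

\begin{procedure}\label{proc}
For each $\kappa'\in C$, put $D'=Y-\kappa'X$ and compute the following, without sampling weights.
\begin{enumerate}
\item The $t$-test $p$-values $p_{i1}$ of $X$ and $p_{i2}$ of $D'$ in the regression of $M_i$ on $(1,X,D')$.
\item The rank $R_{i1}$ of candidate $i$ by absolute sample correlation with $D'$, and its rank $R_{i2}$ by absolute sample correlation with $X$.
\end{enumerate}
Reject $H_i$ if $p_{ij}\le\alpha\,w(R_{ij})/2$ for $j=1,2$ and all $\kappa'\in C$. Reject nothing if $1,X,Y$ are collinear in the sample.
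\end{procedure}

Only $p_{i1}$ and $R_{i1}$ depend on $\kappa'$. No selection threshold has to be chosen: a candidate pays, up to logarithmic factors, for the number of candidates that screen at least as well as it does.

\begin{proposition}\label{p:valid}
Under \eqref{model}, for all $n\ge4$, $m$, $\Sigma$ and all values of the other parameters, Procedure~\ref{proc} satisfies
$$
\Pr(V\ge1)\le\alpha+\Pr(\kappa\notin C).
$$
\end{proposition}

Section~\ref{a:valid} gives the proof. If $K$ and bounds on $X$ are known, a suitable $C$ is easy to obtain. By \eqref{kappa} below, $\kappa$ is a smooth function of the first two moments of $X$ among cases and controls. Hoeffding's inequality for these four moments gives an interval with any prescribed finite sample coverage, and with
\begin{equation}\label{width}
\sup_{\kappa'\in C}|\kappa'-\kappa|=O_p(n^{-1/2}).
\end{equation}
The desired level can be split between the two terms of the bound in any fixed proportion without affecting the results below.

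\section{Optimal sample size}\label{s:opt}
We now ask how many subjects are needed to discover a mediator with standardized effects $a,b\ne0$. Put
$$
\delta_1=a\sqrt{(1-\rho_*^2)\Var_s(X)},\qquad\delta_2=b\sqrt{(1-\rho_*^2)\Var_s(D)},
$$
so that the two $t$ statistics have signal-to-noise ratios close to $\sqrt n\,\delta_1$ and $\sqrt n\,\delta_2$, and put
\begin{equation}\label{delta0}
\delta_0^2=\Var_s(aX+bD)=\frac{\delta_1^2-2\rho_*\delta_1\delta_2+\delta_2^2}{1-\rho_*^2}.
\end{equation}
Let $\Theta_k$ contain all parameter values in \eqref{model} for which at most $k$ candidates are not $(0,0)$ pairs. The \emph{worst-case power} of a procedure is the infimum of $\Pr(H_i\text{ is rejected})$ over $\Theta_k$ and over indices $i$ with $(a_i,b_i)=\sigma_i(a,b)$. Define
\begin{equation}\label{nstar}
n_*=\max\left\{\frac{2\log m}{\log(1+\delta_0^2)},\ \frac{2\log k}{\log(1+\delta_1^2)},\ \frac{2\log k}{\log(1+\delta_2^2)}\right\}.
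\end{equation}
In this section $s$ and the law of $(X,Y)$ are fixed, while $m,k,a,b$ may vary with $n$.

\begin{proposition}\label{p:opt}
Let $n\to\infty$ and $m\ge k\to\infty$, with $(a,b)$ bounded, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n\ge(1+\eta)n_*$ and \eqref{width} holds, the worst-case power of Procedure~\ref{proc} tends to one.
\item[(ii)] If $n\le(1-\eta)n_*$, every procedure with FWER at most $\alpha$ on $\Theta_k$ has worst-case power at most $\alpha+o(1)$. This remains true if $\kappa,k,a,b$ are known and $\Sigma$ is known to be $I$.
\end{enumerate}
\end{proposition}

The two parts are proved in Sections~\ref{a:upper} and~\ref{a:lower}. The first term in \eqref{nstar} is the cost of standing out from $m$ noise variables. The others are the costs of standing out from $k$ variables with only one of the two associations. Procedure~\ref{proc} attains the bound without knowing $k$ or the effects.

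By \eqref{delta0}, at given signal-to-noise ratios the correlation helps when $\rho_*ab<0$. If $\rho_*\tau<0$, as in Lemma~\ref{l:design}, these are the mediators whose indirect effect has the sign of the total effect. Two-sided $p$-values discard the signs, so recalibrating the thresholds of ScreenMin cannot recover this gain.

\begin{proposition}\label{p:blind}
In the setting of Proposition~\ref{p:opt}, consider a procedure with FWER at most $\alpha$ on $\Theta_k$ that uses the mediators only through the $2m$ $p$-values of Procedure~\ref{proc} at $\kappa'=\kappa$. Its worst-case power is at most $\alpha+o(1)$ if
$$
n\tilde\delta_0^2\le2(1-\eta)\log m,\qquad\text{where }\ \tilde\delta_0^2=\frac{\delta_1^2-2|\rho_*\delta_1\delta_2|+\delta_2^2}{1-\rho_*^2}.
$$
\end{proposition}

This too is proved in Section~\ref{a:lower}.

\paragraph{Example 2.} Let $\rho_*<0$, $\delta_1=\delta_2=\delta\to0$ and $k\le m^{(1-|\rho_*|)/2}$. Procedure~\ref{proc} needs about $(1-|\rho_*|)\delta^{-2}\log m$ subjects. A valid rule based on the two columns of $p$-values needs at least about $(1+|\rho_*|)\delta^{-2}\log m$. For $\rho_*=-0.6$, as in Example~1, that is four times as many. \qed

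\section{Discussion}
Independence of the two $p$-values depends on the sampling design as well as on the models. In a case-control study it can fail when both models are correct, and the screening that gives ScreenMin its power then produces false discoveries. Under \eqref{model}, screening on unadjusted correlations restores finite sample control at the optimal first-order sample size.

Both $\rho$ and $\rho_*$ depend only on $s$ and the law of $(X,Y)$, so they can be estimated before any mediator is measured. For a weak association, \eqref{kappa} gives $\rho_*\approx-\mathrm{Corr}_s(X,Y)[1-K(1-K)/\{s(1-s)\}]$. The adenoma study analysed by \citet{source} has $n=258$, $s=1/2$, $K=0.228$ and a total effect $p$-value of $0.07$. Ignoring covariates, this suggests $|\rho_*|\approx0.03$. That analysis made no rejections, and our results do not alter it. The concern is with strong exposures and large panels.

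Proposition~\ref{p:valid} extends to covariates by projecting them out together with the intercept and letting $\kappa$ be the partial slope. Its exactness does rely on normality within cases and controls, and our hypotheses consider one mediator at a time. The optimality in Proposition~\ref{p:opt} is of first order. The logarithmic factors in $w$ and the width of $C$ may matter in small studies, and we have not assessed them by simulation.

\appendix
\section{Technical details}
The \emph{design} means the observed values of $(X,Y)$. The sample second moment matrix of $(1,X,D)$ converges in probability to the corresponding matrix $\Gamma$ under $\E_s$. It is non-singular because $X$ is non-degenerate and $0<q_s<1$.

\subsection{Proof of Lemma \ref{l:rho}}\label{a:rho}
The weights satisfy $\E_s\{Wf(X,Y)\}=\E_Kf(X,Y)$ for every $f$. The formula for the weighted slope and the law of large numbers give
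$$
T_{i1}=\mu_i+(n\omega_1)^{-1/2}\sum W(X-\E_KX)\,\varepsilon_i+o_p(1),
$$
where the sum is over subjects.

Since $b_i=0$, replacing $M_i$ by $\varepsilon_i$ does not change $T_{i2}$. The limiting logistic log-likelihood is strictly concave, and is maximized by the fitted probability $q_s(X)$, with coefficient zero on $\varepsilon_i$ \citep[compare][]{prentice}. There the information matrix is block diagonal, with entry $\omega_2$ for $\varepsilon_i$, because $\varepsilon_i$ is centred and independent of $X$. Expanding the score equations gives
\begin{equation}\label{logit}
T_{i2}=(n\omega_2)^{-1/2}\sum\{Y-q_s(X)\}\,\varepsilon_i+o_p(1).
\end{equation}
Given the design, the two leading terms are jointly normal and independent across $i$. Their variances tend to one, and their covariance times $\sqrt{\omega_1\omega_2}$ tends to
$$
\E_K[(X-\E_KX)\{Y-q_s(X)\}]=\Cov_K\{X,q_K(X)-q_s(X)\}.
$$
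Among cases, $W(X-\E_KX)$ takes both signs while $Y-q_s(X)$ is positive. The two are therefore not proportional, and $|\rho|<1$.

Finally, $(q_s-q_K)'=\tau(q_s-q_K)(1-q_s-q_K)$. Under the stated conditions $q_s>q_K$, and the monotone function $q_s+q_K$ is below one on the convex hull of the support. So $\tau(q_s-q_K)$ is strictly increasing there and has positive covariance with $X$. \qed

\subsection{Proof of Proposition \ref{p:fail}}\label{a:fail}
For fixed $m$, all events concerned are determined by comparing the $T_{ij}$ with finitely many constants. We may therefore replace $T_i=(T_{i1},T_{i2})$ by its normal limit. Let $L=\sqrt{2\log m}$ and
$$
Q(z)=\frac{(z_1+z_2)^2}{2(1+\rho)}+\frac{(z_1-z_2)^2}{2(1-\rho)}=z_1^2+\frac{(z_2-\rho z_1)^2}{1-\rho^2}.
$$
For a non-empty open set $G$, uniformly in $i$,
\begin{equation}\label{ld}
\Pr(T_i/L\in G)=m^{-\inf_GQ+o(1)}.
\end{equation}
The upper bound holds because $Q(T_i-\E T_i)\sim\chi^2_2$, $\sqrt Q$ is a norm and the means are bounded. The lower bound follows by integrating the density over a small ball in $G$.

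For $x>0$, the event $p_{ij}\le m^{-x}$ has the form $|T_{ij}|/L\ge\sqrt x+o(1)$. Minimizing $Q$ gives
\begin{gather*}
\Pr(\underline p_i\le m^{-x})=m^{-x+o(1)},\qquad\Pr(\overline p_i\le m^{-x})=m^{-2x/(1+r)+o(1)},\\
\Pr(\overline p_i\le m^{-x},\ \rho\,T_{i1}T_{i2}\le0)=m^{-2x/(1-r)+o(1)}.
\end{gather*}
A sum of independent indicators with mean $m^{y+o(1)}$ is $m^{y+o_p(1)}$ if $y>0$, and vanishes with probability tending to one if $y<0$. In particular $|S(m^{-x})|=m^{1-x+o_p(1)}$ for $0<x<1$. Statements about random quantities below hold with probability tending to one.

(i) The function $c|S(c)|$ is non-decreasing and equals $m^{1-2x+o_p(1)}$ at $c=m^{-x}$. Adjacent grid points differ by a factor of at most two, so $\gamma=m^{-1/2+o_p(1)}$. Hence $V$ lies between the numbers of maxima below $m^{-1/2-\eta}$ and $m^{-1/2+\eta}$, for every small $\eta>0$. This gives the exponent $1-1/(1+r)=r/(1+r)$. For rejections with $\rho\,T_{i1}T_{i2}\le0$ the exponent is $1-1/(1-r)<0$, so there are none.

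(ii) The testing threshold is $m^{-(1-\lambda)+o_p(1)}$. If $\lambda<(1-r)/2$, then $2(1-\lambda)/(1+r)>1$ and no maximum falls below it. If $(1-r)/2<\lambda\le1/2$, choose $x$ with $1-\lambda<x<(1+r)/2$. Some candidate has $\overline p_i\le m^{-x}$, and it is both selected and rejected.

If $1/2<\lambda<1$, by \eqref{ld} it suffices to find $z$ with $|z_1|>\sqrt\lambda$, $|z_2|>\sqrt{1-\lambda}$ and $Q(z)<1$. Start from
$$
z_1=\sqrt\lambda,\qquad z_2=\mathrm{sign}(\rho)\bigl(r\sqrt\lambda+\sqrt{1-r^2}\sqrt{1-\lambda}\bigr).
$$
Here $Q(z)=1$ and $|z_2|\ge(r+\sqrt{1-r^2})\sqrt{1-\lambda}>\sqrt{1-\lambda}$. Decrease $|z_2|$ slightly, which makes $Q(z)<1$, and then increase $z_1$ slightly.

(iii) With $c=\alpha/m$, we have $\Pr(p_{i1}\le c)/c\to\infty$ for $i\le\pi_1m$, because $\mu\ne0$. Hence some such $i$ has $p_{i1}\le c$; take the first. Given all of $T_{11},\ldots,T_{m1}$, its second statistic is $\mathsf N\{\rho(T_{i1}-\mu),1-\rho^2\}$. Thus $|T_{i2}|\ge\{r+o_p(1)\}L$ and $\overline p_i\le m^{-r^2/2}$. Since $\E|S(c)|=m^{o(1)}$, Markov's inequality gives $\alpha/|S(c)|\ge m^{-r^2/2}$, so $H_i$ is rejected. \qed

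\subsection{Proofs of Lemma \ref{l:design} and Proposition \ref{p:cost}}\label{a:cost}
Let $\Delta=\E(X\mid Y=1)-\E(X\mid Y=0)$, which has the sign of $\tau$. Since $\Cov_t(X,Y)=t(1-t)\Delta$ and $\Var_t(X)=tv_1+(1-t)v_0+t(1-t)\Delta^2$,
\begin{equation}\label{kappa}
\kappa_t=\frac{\Delta}{v_1/(1-t)+v_0/t+\Delta^2}.
\end{equation}
The denominator at $s$ minus the denominator at $K$ is
$$
(s-K)\left\{\frac{v_1}{(1-s)(1-K)}-\frac{v_0}{sK}\right\}.
$$
The lemma follows because $\Cov_s(X,D)=(\kappa_s-\kappa)\Var_s(X)$.

For the proposition, identify each statistic with its normal limit at the origin, and write $U=(U_\xi,U_a,U_b)$. The log-likelihood ratio of $h/\sqrt n$ to the origin is $h^\top U-h^\top\Gamma h/2+o_p(1)$. By Le Cam's third lemma \citep[Example 6.7]{vdv}, along this sequence $T_j$ keeps its limiting variance and its limiting mean becomes $\Cov(T_j,h^\top U)$. Regularity thus makes $T_1$ orthogonal to $U_\xi,U_b$, and $T_2$ orthogonal to $U_\xi,U_a$.

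Let $Z_1,Z_2$ be the limits of the two $t$ statistics. They lie in the three-dimensional span of $U$ and have these same orthogonality properties, which determine them up to scale. Hence
$$
T_j=\beta_jZ_j+N_j,\qquad N_j\perp U,\qquad e_j=\beta_j^2,\qquad\Var(N_j)=1-e_j.
$$
Two-sided $p$-values of jointly normal centred statistics are independent exactly when the statistics are uncorrelated. This means $\beta_1\beta_2\rho_*+\Cov(N_1,N_2)=0$, and the Cauchy--Schwarz inequality gives \eqref{trade}.

Conversely, under \eqref{trade} there is a centred normal pair $(N_1,N_2)$, independent of the data, with variances $1-e_j$ and covariance $-\rho_*\sqrt{e_1e_2}$. Adding $N_j$ to $\sqrt{e_j}$ times the $j$th $t$ statistic gives the required pair.

If both $e_j$ exceeded $1/(1+|\rho_*|)$, both ratios $(1-e_j)/e_j$ would be below $|\rho_*|$, contradicting \eqref{trade}. For binary $X$, the function $q_s$ is affine on the support, so $Y-q_s(X)$ is the residual of $D$ on $(1,X)$ under $\E_s$. By \eqref{logit} the logistic statistic has limit $Z_2$. Then $e_2=1$, and \eqref{trade} gives $e_1=0$. \qed

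\subsection{Proof of Proposition \ref{p:valid}}\label{a:valid}
When $\kappa\in C$, every rejection is also made with $C=\{\kappa\}$, so it suffices to treat that case. Condition on a non-collinear design. Work in the $(n-1)$-dimensional space of centred vectors, and write $x,d,M_i$ for the centred data vectors.

Let $J=\{i:a_i=0\}$. For $i\in J$, let $R_i^J$ be the rank by absolute correlation with $d$ among members of $J$ only. Then $R_i^J\le R_{i1}$. Also $\sum_{i\in J}w(R_i^J)\le1$, since the $\ell$th smallest of these ranks is at least $\ell$.

Let $O$ be an independent, uniformly distributed orthogonal map that fixes $d$. For $i\in J$ the mean of $M_i$ is a multiple of $d$, and the errors are normal, independent and identically distributed across subjects. So $(OM_i)_{i\in J}$ has the same joint law as $(M_i)_{i\in J}$, whatever $\Sigma$ is. The map $O$ leaves all the ranks $R_i^J$ unchanged.

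The $t$ statistic of $a_i$ depends on $M_i$ only through the direction of its projection on $d^\perp$, and has its null distribution when that direction is uniform. Given the data, the $p$-value computed from $OM_i$ is therefore uniform. It follows that
$$
\sum_{i\in J}\Pr\{p_{i1}\le\alpha w(R_{i1})/2\}\le\sum_{i\in J}\Pr\{p_{i1}\le\alpha w(R_i^J)/2\}=\frac\alpha2\,\E\sum_{i\in J}w(R_i^J)\le\frac\alpha2.
$$
Exchanging $x$ and $d$ gives the same bound for $p_{i2}$ over $\{i:b_i=0\}$. Every false rejection implies one of the events counted in these two sums. \qed

\subsection{Proof of Proposition \ref{p:opt}(i)}\label{a:upper}
Take any sequence of parameters in $\Theta_k$. By relabelling and rescaling, let the target be candidate 1, with $\sigma_1=1$. All bounds below are uniform over $\kappa'\in C$.

Put $\nu=n-3$. Let $\RSS_{i0},\RSS_{i1},\RSS_{i2},\RSS_i$ be the residual sums of squares of $M_i$ on $1$, $(1,D')$, $(1,X)$ and $(1,X,Y)$. Define
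$$
B_{ij}=\frac\nu2\log\frac{\RSS_{ij}}{\RSS_i}\quad(j=0,1,2),\qquad A_{ij}=B_{i0}-B_{ij}\quad(j=1,2).
$$
Then $A_{ij}=-(\nu/2)\log(1-y_{ij})$, where $y_{ij}$ is the squared correlation that defines $R_{ij}$. So $R_{ij}$ is the rank of $A_{ij}$.

The laws $\mathrm{Beta}(1/2,\nu/2)$ and $\mathrm{Beta}\{1/2,(\nu+1)/2\}$ are stochastically smaller than $\mathrm{Beta}(1,\nu/2)$, whose upper tail at $y$ is $(1-y)^{\nu/2}$. These are the null laws of the squared partial, simple and multiple correlations. Hence $p_{ij}\le e^{-B_{ij}}$ for all $i$. For a $(0,0)$ pair, $B_{i0}$ is standard exponential and $\Pr(A_{ij}^\circ\ge u)\le e^{-u}$, where $A^\circ_{ij}$ is the value of $A_{ij}$ at $\kappa'=\kappa$.

\emph{The target.} The root of $\RSS_{1j}-\RSS_1$ is the length of the projection of $M_1$ on a subspace of the plane spanned by $x$ and $d$. The noise contributes at most the length of its projection on this plane, which is $O_p(1)$. For the mean, write
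$$
aX+bD=\{a+b(\kappa'-\kappa)\}X+bD',
$$
where $b(\kappa'-\kappa)=O_p(n^{-1/2})$. Convergence of the sample moments gives
$$
\sqrt{\RSS_{1j}-\RSS_1}=\sqrt n\,|\delta_j|\{1+o_p(1)\}+O_p(1),\qquad j=0,1,2.
$$
Moreover $\RSS_1\sim\chi^2_\nu$ and $n\delta_j^2\ge2\log k\to\infty$. Thus $B_{1j}=\{1+o_p(1)\}(n/2)\log(1+\delta_j^2)$, and
\begin{equation}\label{target}
B_{10}\ge\{1+\eta+o_p(1)\}\log m,\qquad B_{1j}\ge\{1+\eta+o_p(1)\}\log k\quad(j=1,2).
\end{equation}

\emph{The noise variables.} Let $J_0$ index the $(0,0)$ pairs. Let $u$ and $u'$ be the unit vectors along the centred $D$ and $D'$, so that $\|u-u'\|=o_p(1)$. Let $y_i=1-e^{-2B_{i0}/\nu}$ be the squared multiple correlation. The squared correlations of $M_i$ with $u$ and $u'$ are at most $y_i$ and differ by at most $2y_i\|u-u'\|$. By the mean value theorem,
$$
|A_{i1}-A_{i1}^\circ|\le\frac{\nu y_i}{1-y_i}\|u-u'\|\le2B_{i0}\,e^{2B_{i0}/\nu}\|u-u'\|,
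$$
while $A_{i2}=A_{i2}^\circ$. Now $\max_{J_0}B_{i0}\le\log m+O_p(1)$ by the union bound, and $\log m=O(n)$ because $\delta_0$ is bounded and $n\ge n_*$. So these differences are bounded over $J_0$ by some $\zeta=o_p(\log m)$.

\emph{The ranks.} Put $t=1+\eta/2$. The exponential tail bound gives $\E\sum_{J_0}\exp(A^\circ_{ij}/t)\le mt/(t-1)$ for every $\Sigma$. Therefore
$$
R_{1j}\le k+\sum_{i\in J_0}e^{(A_{ij}^\circ+\zeta-A_{1j})/t}\le k+O_p(m)\,e^{(\zeta-A_{1j})/t}.
$$
Since $w(\ell)\ge(\ell+1)^{-1}\{1+\log(\ell+1)\}^{-2}$, we have $-\log w(\ell)\le t\log\ell+O(1)$. Hence
$$
-\log\{\alpha w(R_{1j})/2\}\le\max\{t\log k,\ t\log m+\zeta-A_{1j}\}+O_p(1).
$$
By \eqref{target} and the identity $A_{1j}+B_{1j}=B_{10}$, the right-hand side is below $B_{1j}$, for both $j$ and all $\kappa'\in C$, with probability tending to one. Then $H_1$ is rejected. \qed

\subsection{Proofs of Propositions \ref{p:opt}(ii) and \ref{p:blind}}\label{a:lower}
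We use the truncated second moment method \citep[see][]{ingster}. Let $\Sigma=I$. Let $P_0$ be a model in $\Theta_k$ under which $H_1,\ldots,H_N$ are true and the first $N$ candidates have the same parameters. Let $P_i$ replace candidate $i\le N$ by the target, with $\xi_i=0$ and $\sigma_i=1$. Let $\Lambda_i$ be the likelihood ratio of $P_i$ to $P_0$ for data that determine the procedure. We claim that, for any $H>0$,
\begin{equation}\label{mix}
\min_{i\le N}P_i(H_i\text{ is rejected})\le\alpha+\sqrt{H/N}+P_1(\Lambda_1>H).
\end{equation}
Indeed, let $F$ be the event that one of $H_1,\ldots,H_N$ is rejected, so $P_0(F)\le\alpha$. Under $P_0$ and given the design, $\bar\Lambda=N^{-1}\sum_i\Lambda_iI[\Lambda_i\le H]$ has mean at most one and variance at most $H/N$. Thus $\E_0(\bar\Lambda I[F])\le\alpha+\sqrt{H/N}$. Also $N^{-1}\sum_iP_i(F)\le\E_0(\bar\Lambda I[F])+P_1(\Lambda_1>H)$, which proves \eqref{mix}.

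Taking $H=N^{1-\eta/2}$, it suffices to construct models in $\Theta_k$ with $N\to\infty$ and
\begin{equation}\label{goal}
\log\Lambda_1\le(1-\eta)\log N+o_p(\log N)\quad\text{under }P_1.
\end{equation}

\emph{Proposition \ref{p:opt}(ii).} Passing to subsequences, assume that the maximum in \eqref{nstar} is always attained by the term with the same $\delta_j$. Put $N=m$ if $j=0$, and $N=k$ otherwise. Then $\mathcal I=(n/2)\log v\le(1-\eta)\log N$, where $v=1+\delta_j^2$.

Let $f$ be the projection under $\E_s$ of $aX+bD$ on the span of $1$, $(1,D)$ or $(1,X)$, for $j=0,1,2$ respectively. Under $P_0$, give the first $N$ candidates mean $f$ and error variance $v$, and let any others be $(0,0)$ pairs. All union hypotheses are true under $P_0$, and $P_0,\ldots,P_N$ belong to $\Theta_k$.

Let $g$ be the vector of sample values of $aX+bD-f$. This function has second moment $\delta_j^2$ under $\E_s$, and $\Gamma$ is non-singular, so $\|g\|^2=n\delta_j^2\{1+o_p(1)\}$. Under $P_1$, with $\varepsilon\sim\mathsf N(0,I_n)$,
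$$
\log\Lambda_1=\mathcal I-\frac{\|\varepsilon\|^2}2+\frac{\|\varepsilon+g\|^2}{2v}.
$$
Given the design, its mean and variance are
$$
\mathcal I+\frac{\|g\|^2-n\delta_j^2}{2v}\qquad\text{and}\qquad\frac{n\delta_j^4}{2v^2}+\frac{\|g\|^2}{v^2}.
$$
Since $\delta_j^2/v\le\min(1,\log v)$, these are $\mathcal I\{1+o_p(1)\}$ and $O_p(\mathcal I)$. Chebyshev's inequality gives \eqref{goal}. \qed

\emph{Proposition \ref{p:blind}.} Put $N=m$, and let all candidates be standard normal noise under $P_0$. For one candidate, let $Z_1,Z_2$ be the least squares estimates of $a_i,b_i$ divided by their true standard deviations given the design. Its $p$-values are functions of $(|Z_1|,|Z_2|,\RSS_i)$, and we take $\Lambda_i$ to be the likelihood ratio of this triple.

Given the design, $\RSS_i$ is independent of $(Z_1,Z_2)$ and has the same law under both models. The pair $(Z_1,Z_2)$ is normal with unit variances and correlation $\rho_n=\rho_*+o_p(1)$. Let $\phi$ be its density under $P_0$. The density of $(|Z_1|,|Z_2|)$ is a sum over four sign patterns. Under the alternative it is at most $4\phi(0)$, and under $P_0$ it is at least its largest term. Therefore
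$$
\log\Lambda_1\le\log4+\frac{Z_1^2-2|\rho_nZ_1Z_2|+Z_2^2}{2(1-\rho_n^2)}.
$$
Under $P_1$ we have $Z_j=\sqrt n\,\delta_j\{1+o_p(1)\}+O_p(1)$. Also $n(\delta_1^2+\delta_2^2)\le2n\tilde\delta_0^2=O(\log m)$. The right-hand side is thus $n\tilde\delta_0^2/2+o_p(\log m)$, which gives \eqref{goal}. \qed

\end{document}
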